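# Detecting shared variant intervals when every probe has its own unknown response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the detection of a short interval on which some of $N$ aligned sequences of length $T$ are shifted, by amounts that may differ between sequences. At each location, signal plus Gaussian noise is observed through an unknown increasing function specific to that location. We propose a scan based on ranks across sequences, and bound its false positive probability in finite samples for arbitrary noise distributions. We then find the detection boundary, including its constant. It lies where $N$ times the total correlation among the locations in the interval equals $\log T$, and the scan attains it without knowing the length, the carriers or their shifts. The result covers every vector of shifts of size $O(\sqrt{\log N})$ and every length $2\le L\le T^{o(1)}$, as $N\to\infty$ with $\log T/\sqrt{\log N}\to\infty$. For rare variants with a common shift it yields a critical length. Above that length the unknown responses cost nothing to first order, and below it no shift is large enough for detection. For fixed $L$, and under a mild condition excluding nearly constant shifts, a weighted scan with the same false positive guarantee also attains the Gaussian boundary when the responses happen to be correctly calibrated.

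## 1. Introduction

An inherited copy number variant appears in microarray data as a short run of probes at which certain samples, the carriers, have shifted intensities. Since the carriers share the endpoints of the run, evidence can be pooled across samples. Zhang et al. (2010) pooled it by a sum of chi-squares. Siegmund, Yakir and Zhang (2011) introduced a mixture likelihood ratio, which is better suited to rare variants.

The theory for these scans assumes that the noise distribution at every probe is known. In practice probes differ, and Siegmund, Yakir and Zhang rescale each probe by its quantiles across samples before scanning. But a variant also changes the distribution of a probe across samples, so a correction of this kind can remove signal along with artifact. The same authors note that investigators often discard candidates shorter than 2–10 probes, and they aim to recover such variants by pooling. This raises two questions. What can be detected when the probes' distributions are unknown? Is some minimal length then unavoidable?

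Earlier work treats parts of the problem. With known Gaussian noise, Jeng, Cai and Li (2013) and Chan and Walther (2015) found detection boundaries when the carrier fraction is a power of $N$ and the shifts are equal or normally distributed. Chan and Walther allow $\log T$ to be a power of $N$, and in their densest and sparsest cases the boundary is not determined to within its constant. Arias-Castro et al. (2018) study rank scans when all observations share one unknown null distribution.

The closest work is that of Stoepker, Castro and Arias-Castro (2023). They allow each column its own distribution and rank within columns, as in Friedman (1937). Their sufficient conditions for power concern a given set of $L$ columns, with $\log N\ll L\ll N$. Zhao, Cai and Li (2017) and Arias-Castro, Huang and Verzelen (2020) study sparse dependence between two given columns. These three papers involve no search over locations, and it is the cost of that search which produces the critical length found here.

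Our main result gives the boundary for the scan when each probe applies an unknown increasing function to a Gaussian shift model. The usable evidence is then the dependence between neighboring probes that arises because they have the same carriers. For a fixed alternative and an exponentially small level, an answer in terms of mutual information is suggested by the large deviation theory of rank tests [Woodworth (1970); Bahadur and Raghavachari (1972)]. Here the alternative may change arbitrarily with $N$, subject to the growth conditions (4.1). It may have a single carrier or $N$ carriers with vanishing shifts, and one statistic attains the boundary in all these cases.

Section 2 gives the model and the statistic, and Section 3 bounds the significance level. Section 4 contains the detection boundary and its consequences. Section 5 shows how to recover the lost information when the probes are in fact calibrated. Section 6 is a discussion, and the proofs are in the appendices.

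## 2. Model and scan statistics

### 2.1. Problem formulation

We observe $y_{it}$ for samples $1\le i\le N$ and probes $1\le t\le T$. The null hypothesis $H_0$ is that the columns are independent and that the entries of each column are exchangeable. In particular, each probe may have any noise distribution.

Under the alternative there are an interval $W$ of $L$ probes and a vector $\delta\in\mathbb R^N$ such that
$$
y_{it}=h_t\big(\delta_i 1_{\{t\in W\}}+z_{it}\big). \tag{2.1}
$$
The $z_{it}$ are independent standard normal variables. The *responses* $h_t$ are unknown, continuous and strictly increasing. We call the probes *calibrated* if every $h_t$ is the identity. Baselines and scales specific to a sample are assumed to have been removed.

If $L=1$ and the samples are in random order, then (2.1) satisfies $H_0$. We therefore take $L\ge2$.

### 2.2. Review of mixture statistics

For calibrated probes put $U_i=L^{-1/2}\sum_{t\in W}y_{it}$. Siegmund, Yakir and Zhang (2011) scan with
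$$
\sum_i\log\big(1-p_0+p_0e^{U_i^2/2}\big),
$$
where $p_0$ is an assumed carrier fraction. We shall instead mix over a whole vector of shifts.

Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence. For $\eta\in\mathbb R^N$ define
$$
\ell_\eta(x)=\frac1N\sum_i e^{\eta_ix-\eta_i^2/2},\qquad f_\eta=\ell_\eta\varphi,\qquad I(\eta)=N\,D(f_\eta\|\varphi).
$$
Thus $f_\eta$ is the density of $d+Z$, where $d$ is a uniformly chosen coordinate of $\eta$.

For calibrated probes, the mixture statistic $\sum_i\log\ell_{\sqrt L\delta}(U_i)$ has mean $I(\sqrt L\delta)$ under (2.1). An amount $I(\delta)$ of this information is visible in each column separately. The remainder is
$$
C_L(\delta)=I(\sqrt L\delta)-L\,I(\delta). \tag{2.2}
$$
Equivalently, $C_L(\delta)/N$ is the divergence of the law of $(d+Z_1,\dots,d+Z_L)$ from the product of its marginals, where $d$ is drawn from $\delta$. This is the total correlation of Watanabe (1960). It is unchanged when a constant is added to every $\delta_i$. By (A.2) below, $C_L(\rho\delta)$ is nondecreasing in $\rho>0$.

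### 2.3. A mixture statistic based on ranks

Let $R_{it}$ be the rank of $y_{it}$ in column $t$, with ties broken at random. For a working vector $\eta$, let $a_\eta(j)$ be the expected $j$th smallest of $\eta_1+Z_1,\dots,\eta_N+Z_N$, with independent standard normal $Z_i$. For $\eta=0$ these are the usual normal scores. Put
$$
U_i^\eta(W)=L^{-1/2}\sum_{t\in W}a_\eta(R_{it}).
$$
We smooth both the data and the model, in the spirit of Basu and Lindsay (1994), by setting
$$
g_{u,\theta}(x)=\mathrm E\log\ell_{e^{-u}\theta}\big(e^{-u}x+(1-e^{-2u})^{1/2}Z\big).
$$
This is a convex function of $x$. We also need a correction for the fact that each coordinate of $\eta$ is used exactly once:
$$
\Delta(\eta)=\int f_\eta(x)\sum_{j=1}^N\log\Big(1+\frac{v_\eta(x)}j\Big)dx,\qquad v_\eta(x)=\frac{\operatorname{var}\{\varphi(x-d)\}}{f_\eta(x)^2}.
$$
The statistic for a window $W$ of length $L$ is
$$
M(W)=\sup_{\eta\in\mathbb R^N,\ 0<u\le1}\Big\{\sum_i g_{u,\sqrt L\eta}\big(U_i^\eta(W)\big)-L\,I(\eta)-L\,\Delta(\eta)-\frac4u\Big\}. \tag{2.3}
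$$
Its first two terms correspond to those of (2.2). No carrier fraction has to be specified.

## 3. A bound for the significance level

The *rank scan* rejects $H_0$ if some window with $|W|\ge2$ satisfies
$$
M(W)\ge\log\big(T|W|^2/\alpha\big). \tag{3.1}
$$

**Theorem 1.** *Under $H_0$, $\mathrm E\,e^{M(W)}\le1$ for every $N$ and every window $W$. Consequently the rank scan has level at most $\alpha$ for all $N$ and $T$.*

**Remarks.** (i) Although (2.3) is maximized over $N$ shifts, the threshold does not depend on $N$.

(ii) Any value of $(\eta,u)$, however it is chosen from the data, gives a lower bound for $M(W)$. An incomplete numerical maximization therefore preserves the level.

## 4. Power

### 4.1. The detection boundary

Fix $\alpha\in(0,1)$ and an arbitrary constant $B$. Let $T$, $L$ and $\delta$ vary with $N\to\infty$, subject to
$$
\frac{\log T}{\sqrt{\log N}}\to\infty,\qquad L\ge2,\qquad \log L=o(\log T),\qquad \max_i|\delta_i|\le B\sqrt{\log N}. \tag{4.1}
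$$
Call the variant *undetectable* if, for every sequence of level $\alpha$ tests, there are a position of $W$, an ordering of the coordinates of $\delta$ and responses $h_t$ for which the power is at most $\alpha+o(1)$.

**Theorem 2.** *Assume (4.1) and fix $\varepsilon\in(0,1)$.*

*(i) If $C_L((1-\varepsilon)\delta)\ge(1+\varepsilon)\log T$, the power of the rank scan tends to one, uniformly in the position of $W$, the ordering of $\delta$ and the responses.*

*(ii) If $C_L((1+\varepsilon)\delta)\le(1-\varepsilon)\log T$, the variant is undetectable. This holds even for tests that know $L$ and the unordered shifts, and that have level $\alpha$ only for independent standard normal data.*

The boundary is therefore
$$
I(\sqrt L\delta)-L\,I(\delta)=\log T. \tag{4.2}
$$

**Remarks.** (i) The power of a rank test does not depend on the responses. Hence part (ii) applies even with calibrated probes to any procedure that first maps each probe's observations to a fixed set of quantiles.

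(ii) The unfavorable responses need not be matched to the position of the variant. For tests with level $\alpha$ throughout $H_0$, they can be taken independent and identically distributed along the sequence; see Section B.3.

### 4.2. Rare variants and weak common variants

**Corollary 1.** *Fix $L\ge2$ and $\varepsilon\in(0,1)$. Suppose $k\ge1$ carriers have a common shift $\mu>0$, where $k/N\to0$ and*
$$
\frac{\log T}{k\log(N/k)}\to c\in(0,\infty).
$$
*Put $\mu_*^2=2(1+c)\log(N/k)/L$.*

*(i) If $\mu\le(1-\varepsilon)\mu_*$, the variant is undetectable, even if the probes are known to be calibrated.*

*(ii) If $L>1+c$ and $\mu\ge(1+\varepsilon)\mu_*$, the power of the rank scan tends to one.*

*(iii) If $L<1+c$, the variant is undetectable however large $\mu$ is.*

In this regime there is thus a critical length,
$$
L_*=1+\frac{\log T}{k\log(N/k)}. \tag{4.3}
$$
Above it, unknown responses cost nothing to first order. Below it, they make detection impossible. Informally, one probe is spent identifying the carriers, and each further probe can confirm them with evidence of at most $\log\binom Nk$.

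For rank tests this limitation has a finite sample form. Suppose the observations are independent and that, at each probe of $W$, the $k$ carriers share one arbitrary distribution and the other samples share another. Averaged over carrier sets and over $\lfloor T/L\rfloor$ disjoint positions of $W$, the power of any level $\alpha$ rank test is at most
$$
\alpha+\Big\{\alpha\binom Nk^{L-1}\Big/\lfloor T/L\rfloor\Big\}^{1/2}. \tag{4.4}
$$
The panel analyzed by Siegmund, Yakir and Zhang has $N=62$ and about $550{,}000$ probes. With $\alpha=0.05$, one carrier and three probes, (4.4) is below $0.09$.

For weak common variants the loss is gradual.

**Corollary 2.** *Assume (4.1), $\sum_i\delta_i=0$ and $L\max_i\delta_i^2\to0$. With $\sigma^2=N^{-1}\sum_i\delta_i^2$,*
$$
C_L(\delta)\sim NL(L-1)\sigma^4/4,\qquad I(\sqrt L\delta)\sim NL^2\sigma^4/4.
$$
*Thus the boundary is $\sigma^4=4\log T/\{NL(L-1)\}$, and a fraction $1/L$ of the information is lost.*

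## 5. Calibrated probes

One may want protection against arbitrary probes while hoping that they are well calibrated. Under $H_0$ the ordered values in a column are independent of the ranks. They can therefore be used to decide where to spend the significance level. This is the principle of data-dependent weighting in Westfall, Kropf and Finos (2004) and of independent filtering in Bourgon, Gentleman and Huber (2010). Here it recovers the whole term $L\,I(\delta)$.

For $x\in\mathbb R^N$, let $\hat f_{u,x}$ be the average of the normal densities with means $e^{-u}x_i$ and variance $1-e^{-2u}$. Put
$$
S_u(x)=N\,D(\hat f_{u,x}\|\varphi). \tag{5.1}
$$
Writing $y_t$ for column $t$, define
$$
\Gamma_t=\sum_{n\ge1}e^{S_{1/n}(y_t)-2n},\qquad \Gamma(W)=\prod_{t\in W}\Gamma_t,\qquad w(W)=\frac1{2T}+\frac{\Gamma(W)}{2\sum_{|W'|=|W|}\Gamma(W')}.
$$
The series converges because $S_{1/n}(x)=O(\log n)$ for fixed $x$. The *weighted scan* rejects if some window with $|W|\ge2$ satisfies
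$$
M(W)\ge\log\big[|W|^2/\{\alpha w(W)\}\big].
$$

**Theorem 3.** *The weighted scan has level at most $\alpha$ throughout $H_0$, and Theorem 2(i) holds for it. Suppose now that the probes are calibrated, assume (4.1), and fix $\varepsilon\in(0,1)$.*

*(i) Let $L$ be fixed. If $I((1-\varepsilon)\sqrt L\delta)\ge(1+\varepsilon)\log T$ and $C_L((1-\varepsilon)\delta)/\sqrt{\log N}\to\infty$, the power of the weighted scan tends to one.*

*(ii) If $I((1+\varepsilon)\sqrt L\delta)\le(1-\varepsilon)\log T$, the variant is undetectable even when the calibration is known.*

Some condition like the second one in (i) is needed, since a constant vector $\delta$ satisfies $H_0$. In the setting of Corollary 1, part (i) applies for every $L\ge2$ when $(1+\varepsilon)\mu_*\le\mu=O(\sqrt{\log N})$. On calibrated probes, the weighted scan can therefore find variants that are too short for any rank test.

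## 6. Discussion

Theorems 2 and 3 separate two costs. Probes with unknown responses reduce the information in a variant by $L\,I(\delta)$, and for rare variants this can impose a minimal length. Requiring a valid false positive rate for such probes is a weaker demand. Under the conditions of Theorem 3 it has no first-order cost.

The results have limitations. The power theory uses Gaussian latent noise and, except in Corollary 1, shifts of size $O(\sqrt{\log N})$. Artifacts that affect the same samples at neighboring probes violate $H_0$ and must be removed first. The maximization in (2.3) is not known to be concave, and we give no algorithm guaranteed to solve it. Finally, the optimality is asymptotic, and (3.1) may be conservative at practical sample sizes. Since the null distribution of the ranks is known, the threshold of the rank scan can also be set by simulation.

## Appendix A: Proof of Theorem 1

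### A.1. Preliminaries

For $\eta\in\mathbb R^N$ and a uniformly chosen coordinate $d$, put
$$
m_\eta(x)=(\log\ell_\eta)'(x)=\mathrm E(d\mid d+Z=x),\qquad J(\eta)=N\int m_\eta^2f_\eta.
$$
Then $m_\eta'(x)=\operatorname{var}(d\mid d+Z=x)$. The function
$$
q_\eta(s)=\mathrm E\big[\{\mathrm E(d\mid\sqrt s\,d+Z)\}^2\big]
$$
is nondecreasing in $s$.

Guo, Shamai and Verdú (2005) show that the mutual information between $d$ and $\sqrt s\,d+Z$ has derivative $\{\mathrm Ed^2-q_\eta(s)\}/2$. This mutual information equals $s\,\mathrm Ed^2/2-I(\sqrt s\eta)/N$. Hence
$$
I(\sqrt s\eta)=\frac N2\int_0^sq_\eta,\qquad J(\sqrt s\eta)=Ns\,q_\eta(s). \tag{A.1}
$$
It follows that $I\le J/2$, that $J(e^u\eta)$ is nondecreasing in $u$, and that
$$
\frac{d}{du}I(e^u\eta)=J(e^u\eta),\qquad \frac d{du}C_L(e^u\eta)=J(e^u\sqrt L\eta)-LJ(e^u\eta)\ge0. \tag{A.2}
$$

We use two standard inequalities. The Gaussian Poincaré inequality states that $\operatorname{var}F(X)\le\mathrm E\|\nabla F(X)\|^2$ when $X$ is normal with identity covariance. The variational inequality states that
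$$
\mathrm E_PF\le D(P\|Q)+\log\mathrm E_Qe^F. \tag{A.3}
$$

By (A.3), and because Ornstein–Uhlenbeck smoothing decreases divergence from $\varphi$,
$$
\sum_ig_{u,\theta}(x_i)\le S_u(x)\le S_{u'}(x)\qquad(0<u'\le u). \tag{A.4}
$$

### A.2. Two lemmas

The first lemma is a Gaussian counterpart of the type-counting bound behind the multinomial test of Hoeffding (1965). A related spectral bound for permanents appears in Han and Niles-Weed (2024).

**Lemma 1.** *If $X\in\mathbb R^N$ is standard normal and $u>0$, then*
$$
\mathrm E\,e^{S_u(X)}\le\prod_{j\ge1}(1-e^{-2uj})^{-1}\le e^{1/u}.
$$

*Proof.* Every positive $N\times N$ matrix $K$ can be written $K_{ij}=b_ic_jK^*_{ij}$ with $b_i,c_j>0$ and $K^*$ doubly stochastic [Sinkhorn (1964)]. The permanent of a doubly stochastic matrix is at least $N!/N^N$ [Egorychev (1981); Falikman (1981)]. For any positive doubly stochastic $p$ we have $\sum p_{ij}\log(K^*_{ij}/p_{ij})\le0$. Together these facts give
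$$
\operatorname{per}K\ge\frac{N!}{N^N}\exp\sum_{i,j}p_{ij}\log\frac{K_{ij}}{p_{ij}}. \tag{A.5}
$$

Let $\kappa_i\varphi$ be the normal density with mean $e^{-u}X_i$ and variance $1-e^{-2u}$, and let $\bar\kappa=N^{-1}\sum_i\kappa_i$. Take
$$
K_{ij}=\int\kappa_i\kappa_j\varphi,\qquad p_{ij}=\int\frac{\kappa_i\kappa_j}{N\bar\kappa}\,\varphi.
$$
Then $p$ is doubly stochastic, and Jensen's inequality gives
$$
p_{ij}\log\frac{K_{ij}}{p_{ij}}\ge\int\frac{\kappa_i\kappa_j}{N\bar\kappa}\log(N\bar\kappa)\,\varphi.
$$
The right side sums to $N\log N+S_u(X)$. By (A.5), $e^{S_u(X)}\le\operatorname{per}K/N!$.

Now $K_{ij}$ is the Mehler kernel evaluated at $(X_i,X_j)$. Its eigenvalues are $e^{-2uj}$, $j\ge0$. In the expected permanent, each cycle of length $n$ therefore contributes the factor $\sum_{j\ge0}e^{-2ujn}$. The cycle index formula gives
$$
\frac{\mathrm E\operatorname{per}K}{N!}=\sum_{n_0+n_1+\cdots=N}\ \prod_{j\ge0}e^{-2ujn_j}\le\prod_{j\ge1}(1-e^{-2uj})^{-1}.
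$$
The logarithm of the last product is $\sum_{n\ge1}\{n(e^{2un}-1)\}^{-1}\le\pi^2/(12u)$. ∎

Let $P_\eta$ be the law of $(\eta_{\pi(i)}+Z_i)_{i\le N}$, where $\pi$ is a uniform permutation. Han and Niles-Weed (2024) and Liang and Han (2025) compare $P_\eta$ with $f_\eta^{\otimes N}$ in terms of the spread of $\eta$. We need a comparison in terms of $J$.

**Lemma 2.** *For every $\eta$,*
$$
D(P_\eta\|f_\eta^{\otimes N})\le\Delta(\eta)\le9J(\eta)^{1/3}.
$$
*If the coordinates of $\eta$ have mean zero and variance $\sigma^2$, and $\max|\eta_i|\le A$, then also $\Delta(\eta)\le2\sigma^2e^{2A^2}(1+\log N)$.*

*Proof.* Drop the subscript $\eta$, and let $X\sim P$. The divergence is the sum over $n$ of the mutual information between $X_n$ and $(X_1,\dots,X_{n-1})$. Replacing the latter vector by $(\pi(1),\dots,\pi(n-1))$ can only increase each term.

Given these indices, the density of $X_n$ is the average of $\varphi(x-\eta_i)$ over the remaining $j=N-n+1$ indices, which form a simple random sample. Its ratio $Y$ to $f(x)$ has mean one and variance at most $v(x)/j$. Since $\mathrm E\,Y\log Y\le\log\mathrm EY^2$, the first inequality follows.

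For the second, assume $J>0$, since otherwise $\eta=0$. As $v\le N$,
$$
\sum_{j\le N}\log(1+v/j)\le\int_0^N\log(1+v/s)\,ds\le v\log(2eN/v).
$$
Put $b=fv$, so that $\Delta\le\int b\log(2eNf/b)$. Taylor's theorem and $|\varphi''|\le1$ give
$$
b(x)=\mathrm E\{\varphi(x-d)\mid d+Z=x\}-f(x)\le\{\varphi(x-m(x))-\varphi(x)\}+\{\varphi(x)-f(x)\}+m'(x)/2.
$$
Integrate over $\{|m|\le r\}$.

- The first term contributes at most $\int\{\max_{|s|\le r}\varphi(x-s)-\varphi(x)\}dx=2r\varphi(0)\le r$.
- The second contributes at most $\{I/(2N)\}^{1/2}\le(J/N)^{1/2}/2$, by Pinsker's inequality.
- The third contributes at most $r$, because $m$ is nondecreasing.

With $\zeta=(m^2+J/N)^{1/2}$, we conclude that $\int_{\{\zeta\le r\}}b\le5r/2$ for every $r>0$. Indeed, the set is empty unless $r\ge(J/N)^{1/2}$.

For any $r_0>0$, the inequality $\log(ex)\le x$ gives
$$
\log\frac{2eNf}b\le\frac{2Nf\zeta^2}{r_0^2b}+2\log_+\frac{r_0}\zeta.
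$$
Since $N\int f\zeta^2=2J$,
$$
\Delta\le\frac{4J}{r_0^2}+2\int_0^{r_0}\Big(\int_{\{\zeta\le r\}}b\Big)\frac{dr}r\le\frac{4J}{r_0^2}+5r_0.
$$
Take $r_0=J^{1/3}$.

Finally, $\Delta\le(1+\log N)\int fv$. In the centered case Jensen's inequality gives $f\ge e^{-\sigma^2/2}\varphi$, so
$$
\int fv\le N^{-1}\sum_i\big(e^{\sigma^2/2+\eta_i^2}-1\big)\le2\sigma^2e^{2A^2}.\qquad∎
$$

### A.3. The null expectation

We use the representation of a rank likelihood as an expectation over order statistics [Hoeffding (1951)]. Under $H_0$ the rank vectors are independent uniform permutations. We may therefore assume that the rank array $R$ in $W$ comes from a standard normal array. Its standardized row sums $U$ are standard normal, and its column order statistics are independent of $R$.

Fix $R$ and $(\eta,u)$, and put $n=\lceil1/u\rceil$. Let the $L$ columns of $Y$ be independent ordered samples from $P_\eta$, and set
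$$
\tilde U_i=L^{-1/2}\sum_tY_{R_{it},t}.
$$
Then $\mathrm E\tilde U_i=U_i^\eta(W)$. By Lemma 2, the divergence of the law of $Y$ from that of the standard normal order statistics is
$$
L\,D(P_\eta\|P_0)=L\{I(\eta)+D(P_\eta\|f_\eta^{\otimes N})\}\le L\{I(\eta)+\Delta(\eta)\}.
$$
Convexity of $g_{u,\theta}$, followed by (A.4) and (A.3), gives
$$
\sum_ig_{u,\sqrt L\eta}(U_i^\eta)\le\mathrm E\,S_{1/n}(\tilde U)\le L\{I(\eta)+\Delta(\eta)\}+\log\mathrm E\big(e^{S_{1/n}(U)}\mid R\big).
$$
The last term does not depend on $\eta$. Since $4/u\ge2n$,
$$
e^{M(W)}\le\sum_{n\ge1}e^{-2n}\,\mathrm E\big(e^{S_{1/n}(U)}\mid R\big).
$$
By Lemma 1 the expectation is at most $\sum_{n\ge1}e^{-n}<1$. Markov's inequality and a union bound show that the level is at most $\alpha\sum_{L\ge2}L^{-2}<\alpha$. ∎

## Appendix B: Proof of Theorem 2

We write $\lesssim$ for an inequality up to a constant depending only on $B$ and $\varepsilon$. Centering $\delta$ changes neither $C_L$ nor the ranks, and the change can be absorbed into the responses. We therefore assume $\sum_i\delta_i=0$, enlarging $B$ if necessary and taking $B\ge1$.

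### B.1. Scores and information

The next lemma shows that the scores reconstruct a latent column with small total squared error.

**Lemma 3.** *Let $X_i=\eta_i+Z_i$ have ranks $R_i$, where $\max|\eta_i|\le A$. Put $\xi_i=X_i-a_\eta(R_i)$. Then*
$$
V:=\sum_i\mathrm E\xi_i^2\le8\big(A+\sqrt{2\log N}\big)+2.
$$
*If $\eta$ has mean zero and variance $\sigma^2$, and $A=o(\sqrt{\log N})$, then $\sum_i(\mathrm E\xi_i)^2\le\sigma^2N^{o(1)}$.*

*Proof.* We have $V=\sum_j\operatorname{var}X_{(j)}$. Truncate the observations at $\pm A_1$, where $A_1=A+\sqrt{2\log N}$. The expected total squared change is at most $N\,\mathrm E(|Z|-\sqrt{2\log N})_+^2\le1$.

Let $\nu_s=\#\{i:X_i\le s\}$, and let a prime denote an independent copy. The variances of the truncated order statistics sum to
$$
2\iint_{-A_1<s<t<A_1}\sum_j\mathrm P(X_{(j)}\le s)\,\mathrm P(X_{(j)}>t)\,dt\,ds,
$$
and the integrand equals $\mathrm E(\nu_s'-\nu_t)_+$. The bound on $V$ will follow if, for every $s$,
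$$
\int_0^\infty\mathrm E(\nu_s'-\nu_{s+r})_+\,dr\le1. \tag{B.1}
$$

Since $\Phi(x)\{1-\Phi(x)\}\le e^{-x^2/2}/4\le\varphi(x)$, the log odds of $\Phi$ have derivative at least one. Exponential tilting of $\nu_s$ with parameter $r$ multiplies the odds of each Bernoulli summand by $e^r$. Hence $\nu_{s+r}$ is stochastically at least as large as this tilt, and
$$
\mathrm E(\nu_s'-\nu_{s+r})_+\le\sum_j\mathrm P(\nu_s=j)\frac{c_j}{\mathrm E\,e^{r(\nu_s-j)}},\qquad c_j=\mathrm E(\nu_s-j)_+.
$$
If $c_j>0$, put $p_j=\mathrm P(\nu_s>j)$. Conditional Jensen's inequality bounds the denominator below by $p_je^{rc_j/p_j}$. Each fraction therefore has integral at most one over $r>0$, which proves (B.1).

For the second assertion, put $b_i=\mathrm E\xi_i$ and $\chi=\max_i\mathrm E\xi_i^2$. Interchanging $X_i$ and $X_j$ interchanges $\xi_i$ and $\xi_j$. It multiplies the density by $e^{-w_{ij}}$, where $w_{ij}=(\eta_i-\eta_j)(X_i-X_j)$. Consequently
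$$
b_i-b_j=\mathrm E\{(\xi_i-\xi_j)\tanh(w_{ij}/2)\}.
$$
By the Cauchy–Schwarz inequality, $(b_i-b_j)^2\le(\eta_i-\eta_j)^2(2+4A^2)\chi$. As $\sum_ib_i=0$, summing over pairs gives
$$
\sum_ib_i^2\le N\sigma^2(2+4A^2)\chi.
$$

It remains to bound $\chi$. On the symmetric event $F=\{\max_i|X_i|\le5\sqrt{\log N}\}$, we have $|w_{ij}|=o(\log N)$ uniformly. The same interchange gives $\mathrm E(\xi_i^2;F)\le N^{o(1)}\mathrm E\xi_j^2$. Averaging over $j$ bounds this by $N^{o(1)}V/N$. Also $\mathrm P(F^c)\le N^{-10}$ for large $N$, and $\mathrm E\xi_i^4=O(\log^2N)$. Hence $\chi\le N^{-1+o(1)}$. ∎

We next bound the information in a single column in terms of $C_L$.

**Lemma 4.** *Let $\eta$ have mean zero and variance $\sigma^2$, with $\max|\eta_i|\le A=B\sqrt{\log N}$. For $L\ge2$,*
$$
NL\,q_\eta(2L/3)\lesssim C_L(\eta)\log N.
$$
*If $\sigma^2\le N^{-1/4}$, the factor $\log N$ can be omitted.*

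*Proof.* Write $q=q_\eta$, $\ell_s=\ell_{\sqrt s\eta}$ and $n_s(x)=\mathrm E(d\,e^{\sqrt s\,dx-sd^2/2})$. Then $q(s)=\int(n_s^2/\ell_s)\varphi$. Let $d',d''$ be independent copies of $d$, and define
$$
Q(s)=\int n_s^2\varphi=\mathrm E\big(dd'e^{sdd'}\big)=\sum_{j\ge1}\frac{s^j}{j!}(\mathrm Ed^{j+1})^2. \tag{B.2}
$$
Thus $Q(s)\ge s\sigma^4$, and $Q(s)/s$ is nondecreasing. Since $\ell_s\ge e^{-s\sigma^2/2}$,
$$
q(s)\le e^{s\sigma^2/2}Q(s). \tag{B.3}
$$

Suppose that $0<s\le1$ and $5s\sigma^2e^{3sA^2}\le1$. Expand
$$
\int n_s^2\ell_s\varphi=\mathrm E\big\{dd'e^{s(dd'+dd''+d'd'')}\big\}
$$
into monomials. Those without $d''$ sum to $Q(s)$. Each of the others has mean zero unless all three exponents are at least two. Their total contribution is therefore at most
$$
\sum_{j\ge2}\frac{(3s)^j}{j!}\sigma^6A^{2j-4}\le\tfrac92s^2\sigma^6e^{3sA^2}\le Q(s).
$$
The Cauchy–Schwarz inequality now gives $Q(s)^2\le2q(s)Q(s)$. With (B.3) this yields
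$$
q(s/8)\le e^{1/80}Q(s)/8\le q(s)/2\le q(2L/3)/2.
$$
By (A.1),
$$
C_L(\eta)=\frac N2\int_1^L\!\!\int_0^1\{q(r)-q(r')\}\,dr'\,dr\ge\frac N2\cdot\frac L3\cdot\frac s8\cdot\frac{q(2L/3)}2.
$$
We can always take $s=1/(10A^2)$. If $\sigma^2\le N^{-1/4}$, we can take $s=1/(24B^2)$. ∎

Two elementary bounds will be used with this lemma. For centered $\eta$, comparison with the best linear predictor gives
$$
q_\eta(s)\ge s\sigma^4/(1+s\sigma^2). \tag{B.4}
$$
If $k$ coordinates of an arbitrary $\eta$ equal $\mu$, apply (A.3) to the nonnegative function $\log\{1+(k/N)e^{\mu x-\mu^2/2}\}$. This gives
$$
I(\eta)\ge k\{\mu^2/2-\log(N/k)-1\}. \tag{B.5}
$$

### B.2. Power of the rank scan

By monotonicity we may take $\varepsilon\le0.1$. The threshold (3.1) for the true window is $(1+o(1))\log T$. Theorem 2(i) therefore follows from the next result.

**Proposition 1.** *Let $L\ge2$, $\max|\delta_i|\le B\sqrt{\log N}$ and $0<\varepsilon\le0.1$. Put $C=C_L((1-\varepsilon)\delta)$. If $C/\sqrt{\log N}\to\infty$, then under (2.1)*
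$$
M(W)\ge(1-o_P(1))\,C.
$$

*Proof.* Put $\theta=\sqrt L\delta$. Let $U_i=L^{-1/2}\sum_{t\in W}(\delta_i+z_{it})$ be the latent row sums, which are independent $N(\theta_i,1)$ variables. Define
$$
G=LJ(\delta),\qquad \omega=1+\mathrm E\|U^\delta(W)-U\|^2.
$$
Since the columns are independent, Lemma 3 with $\eta=\delta$ gives
$$
\omega=1+V+(L-1)\sum_i(\mathrm E\xi_i)^2\le1+LV\lesssim L\sqrt{\log N}.
$$
Lemma 2 gives $L\Delta(\delta)\le9L^{2/3}G^{1/3}$.

*Step 1: the error terms.* We claim that
$$
L\Delta(\delta)=o(C),\qquad \omega=o(C),\qquad \omega G=o(C^2). \tag{B.6}
$$
Let $\sigma^2$ be the variance of $\delta$, and put $q=q_{(1-\varepsilon)\delta}$. Since $(1-\varepsilon)^{-2}\le4/3\le2L/3$, (A.1) gives $G\lesssim NLq(2L/3)$. By passing to subsequences, it suffices to treat three cases.

(a) Suppose $\sigma^2>N^{-1/4}$. Lemma 4 gives $G\lesssim C\log N$. Combined with (B.4), it also gives $L\lesssim CN^{-1/2}\log N$. These bounds imply (B.6).

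(b) Suppose $\sigma^2\le N^{-1/4}$ and $L\sqrt{\log N}=o(C)$. Lemma 4 gives $G\lesssim C$, and (B.6) follows.

(c) Suppose $\sigma^2\le N^{-1/4}$ and $C=O(L\sqrt{\log N})$. Then $L\to\infty$, and $G\lesssim NLq(2L/3)\lesssim C$. By (B.5) with $k=1$, together with (A.1) and $I\le J/2$,
$$
(1-\varepsilon)^2\max_i\delta_i^2\le Nq(2L/3)+3(1+\log N)/L=o(\log N).
$$
By (B.4), $N(L\sigma^2)^2/(1+L\sigma^2)\lesssim C$. Hence
$$
L\sigma^2\lesssim(C/N)^{1/2}+C/N\lesssim CN^{-1/2}.
$$
The final assertions of Lemmas 2 and 3 now give
$$
L\Delta(\delta)+L\sum_i(\mathrm E\xi_i)^2\le L\sigma^2N^{o(1)}=o(C).
$$
As $V\lesssim\sqrt{\log N}=o(C)$, (B.6) holds in this case too.

*Step 2: the amount of smoothing.* Set $u_0=\{\omega/(G+C)\}^{1/2}$. By (B.6), $u_0\to0$, $\omega/u_0=o(C)$ and $u_0G=o(C)$. Fix $\beta\in(0,1)$, and put
$$
x_0=LI(\delta)+L\Delta(\delta)+4/u_0+(1-\beta)C,\qquad \psi(u)=I(e^{-u}\theta)-x_0.
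$$
By (A.2), $L\{I(\delta)-I(e^{-2u_0}\delta)\}\le2u_0G$. For large $N$ we also have $C_L(e^{-2u_0}\delta)\ge C$. Therefore
$$
\psi(2u_0)\ge\beta C-2u_0G-L\Delta(\delta)-4/u_0\ge\beta C/2.
$$
On $[u_0,2u_0]$ the function $\psi$ is positive, and $(1/\psi)'=J(e^{-u}\theta)/\psi^2$. Integrating shows that some $u$ in this interval satisfies
$$
\frac{J(e^{-u}\theta)}{\psi(u)^2}\le\frac2{\beta u_0C}. \tag{B.7}
$$

*Step 3: the fluctuations.* For this $u$, write $g=g_{u,\theta}$ and $J_u=J(e^{-u}\theta)$. The variable $e^{-u}U_i+(1-e^{-2u})^{1/2}Z$ is $N(e^{-u}\theta_i,1)$. This and Jensen's inequality give
$$
\mathrm E\sum_ig(U_i)=I(e^{-u}\theta),\qquad \mathrm E\sum_ig'(U_i)^2\le J_u.
$$
By the Poincaré inequality, $\operatorname{var}\sum_ig(U_i)\le J_u$. By convexity,
$$
\sum_ig(U_i^\delta)\ge\sum_ig(U_i)-\Big\{\sum_ig'(U_i)^2\Big\}^{1/2}\|U^\delta-U\|.
$$
It follows that
$$
\mathrm E\Big\{I(e^{-u}\theta)-\sum_ig(U_i^\delta)\Big\}_+\le2(J_u\omega)^{1/2}.
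$$
Markov's inequality and (B.7) yield
$$
\mathrm P\Big\{\sum_ig(U_i^\delta)\le x_0\Big\}\le2\Big(\frac{2\omega}{\beta u_0C}\Big)^{1/2}\to0.
$$
Outside this event, the choice $(\delta,u)$ in (2.3) gives $M(W)\ge(1-\beta)C$. ∎

### B.3. The lower bound

Put $\lambda=\log T$. By (A.2) and the hypothesis of Theorem 2(ii), there is $\rho\in[1,1+\varepsilon]$ such that $\eta=\rho\delta$ and $\theta=\sqrt L\eta$ satisfy
$$
C_L(\eta)\le(1-\varepsilon)\lambda,\qquad J(\theta)-LJ(\eta)\le\lambda/\log(1+\varepsilon). \tag{B.8}
$$
Lemma 4 gives $LJ(\eta)\lesssim\lambda\log N$, and hence $J(\theta)\lesssim\lambda\log N$.

Consider an $N\times L$ array with rows $x_i$ and standardized row sums $U_i$. Under $Q$, let its entries be independent with density $f_\eta$. Under $P$, let $x_{it}=\eta_{\pi(i)}+z_{it}$, with $\pi$ uniform. The likelihood ratio $\Lambda=dP/dQ$ satisfies
$$
\log\Lambda=\log\frac{dP_\theta}{df_\theta^{\otimes N}}(U)+\sum_iF(x_i),\qquad F(x_i)=\log\ell_\theta(U_i)-\sum_t\log\ell_\eta(x_{it}).
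$$

The negative part of a log likelihood ratio has mean at most one under the alternative. By Lemma 2, the positive part of the first term therefore has $P$-mean at most
$$
1+9J(\theta)^{1/3}\lesssim(\lambda\log N)^{1/3}=o(\lambda).
$$

The second term is symmetric in the rows, so its distribution does not depend on $\pi$. Its mean is $C_L(\eta)$. For a row $x_t=d+Z_t$,
$$
\partial F/\partial x_t=\mathrm E(d\mid x_1,\dots,x_L)-\mathrm E(d\mid x_t).
$$
By the Poincaré inequality and (B.8), its variance is at most
$$
NL\{q_\eta(L)-q_\eta(1)\}=J(\theta)-LJ(\eta)\lesssim\lambda.
$$
We conclude that $P(\Lambda>T^{1-\varepsilon/2})\to0$.

Now take an $N\times T$ array of independent variables with density $f_\eta$. Compare it with the array in which one of $n=\lfloor T/L\rfloor=T^{1-o(1)}$ disjoint windows, chosen uniformly, has law $P$. The likelihood ratio is the average of $n$ variables $\Lambda_j$, which under the first law are independent copies of $\Lambda$. Truncation at $T^{1-\varepsilon/2}$ gives
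$$
\mathrm E\Big|\frac1n\sum_j\Lambda_j-1\Big|\le2P(\Lambda>T^{1-\varepsilon/2})+\big(T^{1-\varepsilon/2}/n\big)^{1/2}\to0.
$$
So the total variation distance between the two arrays tends to zero.

We apply two maps to every entry, neither of which can increase this distance. First replace $x$ by $x/\rho+(1-\rho^{-2})^{1/2}Z$, using independent noise. This replaces $\eta$ by $\delta$ in both laws. Then apply the increasing bijection
$$
\tau(x)=\Phi^{-1}\Big(\int_{-\infty}^xf_\delta\Big).
$$
The first array becomes standard normal. The second becomes a mixture, over positions and orderings, of models (2.1) with $h_t=\tau$ on $W$ and $h_t$ the identity elsewhere. The average power of a level $\alpha$ test is thus at most $\alpha+o(1)$, which proves Theorem 2(ii). ∎

For Remark (ii) of Section 4.1, apply in addition the $j_t$-fold iterate of $\tau$ to column $t$, where the $j_t$ are independent and uniform on $\{1,\dots,NL\}$. The first array still satisfies $H_0$. In the second, the number of iterates is $j_t+1$ on $W$ and $j_t$ elsewhere. Replacing $j_t+1$ by $j_t$ changes its law by at most $1/N$ in total variation.

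## Appendix C: Remaining proofs

**Proof of Theorem 3.** The weights depend only on the column order statistics, and for each length they sum to at most one. Under $H_0$ they are independent of the ranks, so Theorem 1 and a conditional union bound give the level. Since $w(W)\ge1/(2T)$, Theorem 2(i) continues to hold.

For (i), we may take $\varepsilon\le0.1$. Put $\delta'=(1-\varepsilon)\delta$ and $C=C_L(\delta')$, and fix $n$ with $e^{-2/n}\ge1-\varepsilon$. For $x>0$, the function
$$
\psi(u)=I(e^{-u}\delta)-I(\delta')+x
$$
is at least $x$ on $[1/n,2/n]$. As in (B.7), some $u$ in this interval has $J(e^{-u}\delta)/\psi(u)^2\le n/x$.

For $t\in W$, the sum $\sum_ig_{u,\delta}(y_{it})$ has mean $I(e^{-u}\delta)$ and variance at most $J(e^{-u}\delta)$. By (A.4) and Chebyshev's inequality,
$$
\mathrm P\{S_{1/n}(y_t)\le I(\delta')-x\}\le n/x.
$$
Since $L$ is fixed, $\log\Gamma(W)\ge LI(\delta')-O_P(1)$.

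For $t\notin W$, Lemma 1 gives $\mathrm E\Gamma_t\le1$. The windows of length $L$ disjoint from $W$ therefore contribute $O_P(T)$ to $\sum\Gamma(W')$. Since every $\Gamma_t\ge e^{-2}$, the fewer than $2L$ windows meeting $W$ contribute $O_P(1)\Gamma(W)$. Hence
$$
-\log w(W)\le\{\log T-LI(\delta')\}_++O_P(1)\le C/(1+\varepsilon)+O_P(1),
$$
where we used $(1+\varepsilon)\log T\le C+LI(\delta')$. Proposition 1 completes the proof of (i).

For (ii), repeat Section B.3 without centering, taking $Q$ to be standard normal and $F(x_i)=\log\ell_\theta(U_i)$. By (A.2), $\rho$ can be chosen so that $I(\theta)\le(1-\varepsilon)\lambda$ and $J(\theta)\lesssim\lambda$. Then $\sum_iF(x_i)$ has mean $I(\theta)$ and variance at most $J(\theta)$, and $\Delta(\theta)=o(\lambda)$. The rest is unchanged, with $\tau$ omitted. ∎

**Proof of Corollary 1.** Put $\gamma=\log(N/k)$. Since $k\gamma\ge\log N$ for large $N$, the conditions on $T$ in (4.1) hold. We first show that
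$$
I(\delta)=k\{(\mu^2/2-\gamma)_++O(1+\mu)\}.
$$
The lower bound follows from (B.5) and $I\ge0$. For the upper bound, each noncarrier contributes $\mathrm E\log\ell_\delta(Z)\le0$. Each carrier contributes at most
$$
\mathrm E\log\big(1+e^{\mu^2/2+\mu Z-\gamma}\big)\le\log2+(\mu^2/2-\gamma)_++\mu.
$$

If $\mu^2=2r\gamma$ with $r$ bounded, it follows that
$$
I(\sqrt L\delta)=k\gamma\{(Lr-1)_++o(1)\},\qquad C_L(\delta)=k\gamma\{(L\min(r,1)-1)_++o(1)\}. \tag{C.1}
$$
The value $\mu_*$ corresponds to $r=(1+c)/L$, so Theorem 3(ii) gives (i). Monotonicity and Theorem 2(i) give (ii) when $\mu\le10\sqrt{\log N}$. Formula (C.1) and monotonicity also verify the application stated after Theorem 3.

For every $\mu$, $C_L(\delta)/N$ is $L$ times the mutual information between $d$ and one probe, minus that between $d$ and all $L$ probes. It is therefore at most $L-1$ times the entropy of $d$, so
$$
C_L(\delta)\le(L-1)k(\gamma+1).
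$$
Theorem 2(ii) gives (iii) when $\mu\le10\sqrt{\log N}$.

Finally, suppose $\mu>\mu_0=10\sqrt{\log N}$. With probability tending to one, $|z_{it}|<2\sqrt{\log N}$ throughout $W$. Choose an increasing piecewise linear map that is the identity below $2\sqrt{\log N}$ and is translation by $\mu_0-\mu$ above $\mu-2\sqrt{\log N}$. On this event it turns the latent data in $W$ with shift $\mu$ into those with shift $\mu_0$. The map preserves ranks and can be absorbed into the responses, so (ii) and (iii) extend to all $\mu$. ∎

**Proof of (4.4).** Given the carrier set, the law of a column's rank vector is invariant under permutations within the carriers and within the noncarriers. Its likelihood ratio against the uniform law is thus at most $\binom Nk$.

Use this bound for $L-1$ columns. The ratio for the remaining column averages to one over carrier sets. The likelihood ratio for a window is therefore at most $\binom Nk^{L-1}$, and its average over the disjoint windows has null variance at most $\binom Nk^{L-1}/\lfloor T/L\rfloor$. The Cauchy–Schwarz inequality gives (4.4). ∎

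**Proof of Corollary 2.** Let $A=\max|\delta_i|$. By (B.2)–(B.4),
$$
s\sigma^4/(1+s\sigma^2)\le q_\delta(s)\le s\sigma^4e^{3sA^2/2}.
$$
Hence $q_\delta(s)\sim s\sigma^4$ uniformly for $0<s\le L$. Integrate using (A.1), and apply Theorem 2. ∎
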